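# Sharp Approximation of Sobolev Functions over High-Dimensional Spheres via ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well ReLU networks with $\mathcal N$ active parameters approximate the unit ball of $W^r_\infty(\mathcal S^{d-1})$ uniformly, as a joint function of $d$, $r$ and $\mathcal N$. For every $r>0$ we prove upper and lower bounds that match up to a factor $C^{1+r}$, with $C$ absolute, over a wide range of sizes and depths. For $r=o(\log d)$ and $d^C\le\mathcal N\le\exp(d^{3/2})$ we find the exact constant: the optimal error is
$$\frac{1+o(1)}{\Gamma(1+r/2)}\left(\frac1{2d}\log\frac1{1-\mathcal N^{-2/(d-1)}}\right)^{r/2}.$$
One hidden layer attains this value, and no depth up to $e^{\sqrt d}$ improves it. Networks of polynomial size beat the best constant by an unbounded factor if and only if $r\log\log d/\log d\to\infty$, and the gain becomes a power of $d$ at the sharp threshold $r=\log d$. This answers a question of Suh, Zhou and Huo (2023), who asked whether smoothness proportional to $d$ is needed.

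## 1 Introduction

Most approximation rates for neural networks are proved in a fixed dimension $d$. They say little about networks of size polynomial in $d$, because a factor such as $\mathcal N^{-r/d}$ is then close to one for moderate $r$, and everything depends on the hidden constant.

Suh, Zhou and Huo (2023) studied this problem for the Sobolev space $W^r_\infty(\mathcal S^{d-1})$. Their main theorem is an upper bound with explicit dependence on $d$. It uses $O(d^2)$ parameters when $r\approx3d/4$, and $d^{O(d)}$ parameters when $r$ is fixed. They asked for a matching lower bound, and whether $r$ must be of order $d$ to avoid the curse of dimensionality. We improve their upper bound to the optimal one and locate the transition in $r$.

| Regime | Suh et al. (2023) | This paper |
|---|---|---|
| $r$ fixed, error $O(d^{-\alpha r})$, $0<\alpha<\frac12$ | $\mathcal N=O(9^dd^{13d/4})$ | a constant function suffices |
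| same, $\alpha=\frac12$ | same | $\mathcal N=e^{\Theta(d)}$, optimal |
| same, $\frac12<\alpha<1$ | same | $\mathcal N=d^{(\alpha-1/2)d}e^{O(d)}$, optimal for depth $\le e^d$ |
| $r\approx3d/4$ | error $O(d^{-d^\beta})$, $\beta<1$, with $\mathcal N=O(d^2)$ | error $6d(2d-1)^{-r/2}$ with $\mathcal N=d+3$ |
| lower bounds | left open | Theorems 3.1 and 3.2 |

Table 1: Uniform approximation of the unit ball of $W^r_\infty(\mathcal S^{d-1})$ as $d\to\infty$.

### 1.1 Paper road map and contributions

Theorem 3.1 gives two-sided bounds for all $d\ge3$ and $r>0$. Its lower bound applies to every approximating class of bounded pseudo-dimension. Theorem 3.2 gives the exact constant.

The Sobolev ball itself shrinks towards the constants as $d$ grows, so a small error need not reflect any work done by the network. Corollary 3.3 therefore compares the error with that of the best constant, and finds thresholds at $r\asymp\log d/\log\log d$ and at $r=\log d$. Theorem 4.1 deduces a regression bound with a polynomial prefactor for every $r$. The approximation results are proved in Appendices A–D.

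### 1.2 Related works

***Networks on the sphere.*** Fang et al. (2020) approximate Sobolev functions by randomly discretizing a zonal kernel, and Suh et al. (2023) track the dimension in that argument. Mhaskar and Mao (2023) obtain constants polynomial in the dimension for functions with a given kernel representation. Chen, Ye and Zhang (2026) prove sharp rates on Hölder classes for dyadic–triangular activations, with constants depending on $d$ for general targets.

***Networks on the cube.*** For fixed $d$, optimal rates were developed by Yarotsky (2017), Lu et al. (2021), Siegel (2023) and Nagler (2026). Jiao et al. (2023) give upper bounds whose prefactor is polynomial in $d$ for fixed $r$.

***Jackson inequalities and widths.*** Newman and Shapiro (1964) proved a first-order Jackson inequality on the sphere with explicit dependence on $d$. Chen and Wang (2017) found the preasymptotic behavior of the approximation numbers of $H^r\to L_2$, where the spectrum determines the answer. In the uniform norm, Solyanik (2026) studies Bohr–Favard estimates for functions with bounded Laplacian, and Gorbachev (2026) obtains asymptotics for the classes $H^\omega$ in fixed dimension. Lower bounds for classes of bounded pseudo-dimension go back to Maiorov and Ratsaby (1999); see Tan et al. (2024) for manifolds.

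***Comparisons.*** To our knowledge, these works contain neither matching uniform-norm bounds jointly in $(d,r,\mathcal N)$, nor the constant and thresholds found here. Several of our tools are borrowed. The shattering argument and approximate multiplication are as in Yarotsky (2017), and kernel sampling is as in Fang et al. (2020). The proof of Theorem 3.2 adapts random spherical codes (Shannon, 1959) and the truncation of a likelihood ratio used in soft covering (Wyner, 1975; Han and Verdú, 1993).

## 2 Preliminary definitions

Throughout, $d\ge3$, $\nu=d-1$ and $s=r/2>0$. Logarithms are natural. The constants $c,C>0$, and those implied by $\asymp$ and $O(\cdot)$, are absolute unless indicated otherwise.

### 2.1 Definition of deep ReLU network

A network alternates affine maps with the coordinatewise map $z\mapsto z_+$. Let $\mathcal F(L,\mathcal N)$ be the set of functions $\mathcal S^{d-1}\to\mathbb R$ computed with at most $L$ hidden layers and at most $\mathcal N$ nonzero weights and biases. As in Suh et al. (2023), the magnitudes of the parameters are unrestricted. The pseudo-dimension $\operatorname{Pdim}(\mathcal G)$ of a class $\mathcal G$ is the VC-dimension of its subgraphs.

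### 2.2 Definition of Sobolev spaces over sphere

Let $\mu$ be the uniform probability measure on $\mathcal S^{d-1}$, let $\Delta$ be the Laplace–Beltrami operator, and put $A=I-\Delta$. The harmonics of degree $j$ have eigenvalue $\lambda_j=j(j+d-2)$ for $-\Delta$, dimension $N_j$ and reproducing kernel $Z_j(\langle x,y\rangle)$. We write $\Pi_k$ for the spherical polynomials of degree at most $k$.

We use the norm of Suh et al. (2023), whose unit ball is
$$\mathcal B^r=\{f:\|A^{r/2}f\|_\infty\le1\}.$$
The approximation error of a class $\mathcal G$ is
$$E(\mathcal G)=\sup_{f\in\mathcal B^r}\inf_{\phi\in\mathcal G}\|f-\phi\|_\infty .$$
Write $E_{L,\mathcal N}=E(\mathcal F(L,\mathcal N))$, and let $E_0$ be the error of the class of constants.

## 3 Approximation error

For $M\ge d$ define
$$\tau(M)=\log\frac1{1-M^{-2/(d-1)}},\qquad \Phi(M)=\frac{\tau(M)}{d\,\min\{1+r,\ d,\ \log M\}}.$$

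**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge3$, $r>0$ and $M\ge d$.*

*(I) If $L\ge C(1+r)\log^2M$ and $\mathcal N\ge Cd^2(1+r)M\log^2M$, then $E_{L,\mathcal N}\le C^{1+r}\Phi(M)^{r/2}$.*

*(II) If $\operatorname{Pdim}(\mathcal G)\le M$, then $E(\mathcal G)\ge c^{1+r}\Phi(M)^{r/2}$.*

*(III) If $\mathcal N\ge(d+r)^C$, $L\ge C(1+r)\log^2\mathcal N$ and $\min\{L,\mathcal N\}\le e^d$, then*
$$c^{1+r}\,\Phi(\mathcal N)^{r/2}\le E_{L,\mathcal N}\le C^{1+r}\,\Phi(\mathcal N)^{r/2}.$$

**Theorem 3.2.** *There are absolute constants $C_0,d_0$ with the following property. Let $d\ge d_0$, $0<r\le2\log d$ and $d^{C_0}\le\mathcal N\le\exp(d^{3/2})$. For every $L\ge1$ with $\min\{L,\mathcal N\}\le e^{\sqrt d}$,*
$$E_{L,\mathcal N}=\frac1{\Gamma(1+r/2)}\left(\frac{\tau(\mathcal N)}{2d}\right)^{r/2}\exp\left(O\left(\frac{1+r}{\log d}\right)\right).$$

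The proofs are in Appendices C and B, respectively. Both start from the heat semigroup $P_t=e^{t\Delta}$. The ball $\mathcal B^r$ consists of the functions
$$f=A^{-s}g=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t}P_tg\,dt,\qquad\|g\|_\infty\le1.\tag{1}$$

The idea is as follows. At time $t_0=\tau(M)/(2\nu)$, the heat kernel fills a cap of measure about $1/M$. Shortly after $t_0$, the function $P_tg$ can be reproduced with $M$ parameters. Shortly before $t_0$, it can still take values near $\pm1$, with arbitrary signs, at $M$ points. The error is therefore the weight $t_0^s/\Gamma(1+s)$ that (1) gives to $[0,t_0]$. For larger $r$ we use instead a Jackson inequality that is uniform in the dimension, the degree and the smoothness.

### 3.1 Comparison with Suh, Zhou and Huo (2023)

For fixed $r$ we have $\Phi(M)\asymp_r\tau(M)/d$, so error $O(d^{-\alpha r})$ corresponds to $\tau(M)=O(d^{1-2\alpha})$. Theorem 3.1(I), (II) and Lemma A.3 then give the second and third rows of Table 1. The first row follows from (9), and the fourth from (10) with $\eta=1$.

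One step of the earlier argument needs a correction. Lemma D.1.2 of Suh et al. (2023) bounds the error of $\Pi_{2N}$ by $CN^{-r}$ with $C$ independent of $d$. For fixed $r$ and $N=\lceil d^\alpha\rceil$ with $\frac12<\alpha<1$, Theorem 3.1(II) gives $E(\Pi_{2N})\ge c_{r,\alpha}(\log d/d)^{r/2}$. The constant in that lemma must therefore depend on $d$. We use Proposition C.1 in its place.

### 3.2 Relative approximation error in terms of $d$

Let $\mathcal R=E_{L,\mathcal N}/E_0\le1$.

**Corollary 3.3.** *Fix $0<\eta\le1$, let $d$ be large, and let $L\ge1$ be arbitrary.*

*(I) If $r\le(1-\eta)\log d$ and $d^{C_0}\le\mathcal N\le\exp(d^{1-\eta})$, then*
$$\mathcal R=\left(1-\frac{\log\log\mathcal N}{\log d}\right)^{r/2}\exp\left(O_\eta\left(\frac{1+r}{\log d}\right)\right).$$

*(II) If $r\ge(1+\eta)\log d$ and $\mathcal N\ge d+3$, then $\mathcal R\le Cd^{-\eta^2/6}$.*

*(III) Let $\mathcal N=d^K$ with fixed $K\ge C_0$, and let $r=r(d)$. Then $\mathcal R\to0$ if and only if $r\log\log d/\log d\to\infty$.*

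For fixed $r$, even $\exp(d^\beta)$ parameters with $0<\beta<1$ only give $\mathcal R\to(1-\beta)^{r/2}$. For $\mathcal N=d^K$ and $r\sim\kappa\log d/\log\log d$, we get $\mathcal R\to e^{-\kappa/2}$. For $\mathcal N=d^K$ and $r=\kappa\log d$, the ratio has order $(\log d)^{-\kappa/2}$ if $\kappa<1$, and is at most a negative power of $d$ if $\kappa>1$.

## 4 Statistical risk bound

Let $(x_i,y_i)_{i\le n}$, $n\ge2$, be independent copies of $(x,y)$, where $x$ has any law $\rho_{\mathcal X}$ on the sphere and $|y|\le B$ with $B\ge1$. Let $f_\rho(x)=\mathbb E[y\mid x]$. Let $\widehat f_n$ be a least squares estimator over $\mathcal F(L,\mathcal N)$, and let $\pi_B$ denote clipping to $[-B,B]$.

**Theorem 4.1.** *There are $L,\mathcal N$ depending only on $n,d,r$ such that, whenever $f_\rho\in\mathcal B^r$,*
$$\mathbb E\|\pi_B\widehat f_n-f_\rho\|^2_{L_2(\rho_{\mathcal X})}\le C_B\,d^3(1+r)^2\log^6\big(nd(1+r)\big)\,n^{-\frac{2r}{2r+d-1}}.$$

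The bound of Suh et al. (2023) has the smaller exponent $2r/(2r+1.5d)$ and, for fixed $r$, a prefactor $d^{\Theta(d)}$.

*Proof.* By Theorem 11.5 of Györfi et al. (2002), the left side is at most
$$C_B\operatorname{Pdim}(\mathcal F(L,\mathcal N))\frac{\log n}n+2E_{L,\mathcal N}^2.$$
Take $M=Kd\,n^{\nu/(2r+\nu)}$ and the smallest $L,\mathcal N$ allowed in Theorem 3.1(I). Lemma A.1 gives $\Phi(M)\le CM^{-2/\nu}(\log d)/d$. Since $(\log d)/d\to0$, a large absolute $K$ ensures $E_{L,\mathcal N}\le Cn^{-r/(2r+\nu)}$ for all $d$ and $r$. Lemma A.3 bounds the first term. ∎

## 5 An open question

The factor $C^{1+r}$ in Theorem 3.1 leaves open the exact behavior of $E_{L,\mathcal N}^{2/r}$ when $r$ and $\log\mathcal N$ are both proportional to $d$. Does $d^2E_{L,\mathcal N}^{2/r}$ converge in that regime, and to what limit? Our matching bounds also exclude depths above $e^d$. In particular, we claim no improvement of the rates for very deep networks in fixed dimension.

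## A Useful lemmas

We write $\ell=\log M$, $m=\min\{d,\ell\}$ and $\tau=\tau(M)$. A function of $u\in[-1,1]$ is identified with the zonal function of $u=\langle x,y\rangle$, and its norms are taken with respect to $\mu$. On such functions $\Delta=(1-u^2)\partial_u^2-\nu u\partial_u$, so
$$\Delta(1-u)^j=j(2j+d-3)(1-u)^{j-1}-\lambda_j(1-u)^j.\tag{2}$$
We use the following standard facts (Dai and Xu, 2013, Chapter 1): $Z_1(u)=du$, $|Z_j|\le N_j=\|Z_j\|_2^2$, and
$$N_j\le\binom{j+\nu}j\le d^j,\qquad\sum_jN_jz^j=\frac{1+z}{(1-z)^\nu},\qquad\dim\Pi_k\le2\binom{k+\nu}\nu .$$

Let $V(a)=\mu\{u>a\}$. The density of $u$ is $c_d(1-u^2)^{\nu/2-1}$ with $c_d\ge\frac12$. For $0\le a<1$,
$$\frac1{2d}(1-a^2)^{\nu/2}\le V(a)\le\frac12(1-a^2)^{\nu/2}.\tag{3}$$
For the lower bound, insert a factor $u$ in the integral. For the upper bound, substitute $1-u^2=(1-a^2)(1-w^2)$ and use $w\le u$. In particular, $\mu\{y:|x-y|\le\delta\}\le\delta^\nu$ for all $\delta>0$.

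**Lemma A.1.** *Let $M\ge d$.*

*(a) $\max\{\log\frac\nu{2\ell},M^{-2/\nu}\}\le\tau\le\log d$, and $\nu e^{-\tau}\asymp m$.*

*(b) For fixed $K$, $\tau\asymp_K\log(2+d/\ell)$ if $\ell\le Kd$, and $\tau\asymp_KM^{-2/\nu}$ if $\ell\ge d/K$.*

*(c) $0<-\partial_\ell\log\tau\le C/(m(1+\tau))$.*

*Proof.* Put $z=2\ell/\nu$, so that $e^{-\tau}=1-e^{-z}$. Parts (a) and (b) follow from $z/(1+z)\le1-e^{-z}\le\min\{1,z\}$ and $e^{-z}\le\tau\le1/(e^z-1)$. For (c), use $-\partial_\ell\log\tau=2/(\nu\tau(e^z-1))$ and treat $z\le2$ and $z>2$ separately. ∎

Let $p_t=\sum_je^{-t\lambda_j}Z_j\ge0$ be the heat kernel, and let $X_t$ have density $p_t(\langle x,\cdot\rangle)$. Put $U_t=\langle X_t,x\rangle$ and $R_t=|X_t-x|=\sqrt{2(1-U_t)}$. Then $\mathbb EU_t=e^{-\nu t}$, and $\bar R_t:=(\mathbb ER_t^2)^{1/2}=\sqrt{2(1-e^{-\nu t})}$.

**Lemma A.2.** *For all $t>0$:*

*(a) $0\le p_t'(u)\le2d(1-e^{-t})^{-d-1}$.*

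*(b) With $z=\sqrt d\,e^{-\nu t}$, we have $\|p_t-1\|_1\le3z$ and $\|p_t-1-e^{-\nu t}Z_1\|_1\le6\min\{z,z^2\}$.*

*(c) $\operatorname{Var}U_t\le1/(d-2)$, and $\mathbb P(|R_t/\bar R_t-1|\ge\xi)\le Ce^{-cd\xi^2}$ for all $\xi>0$.*

*Proof.* (a) Superscripts denote the dimension. The derivative formula for Gegenbauer polynomials gives $Z_j'=dZ_{j-1}^{(d+2)}$, and $\lambda_j=\lambda^{(d+2)}_{j-1}+\nu$. Hence $p_t'=de^{-\nu t}p_t^{(d+2)}\ge0$. The generating function of $N_j^{(d+2)}$ gives the upper bound.

(b) We have $N_je^{-2t\lambda_j}\le z^{2j}$. If $z^2\le\frac12$, bound the $L_1$ norms by the $L_2$ norms. Otherwise use $\|p_t-1\|_1\le2$ and $\|e^{-\nu t}Z_1\|_1\le z$.

(c) The sphere has Ricci curvature $d-2$. We use the local Poincaré and logarithmic Sobolev inequalities and Herbst's argument (Bakry et al., 2014, Sections 4.7, 5.4 and 5.5). They state that, for 1-Lipschitz $F$ and $v=(1-e^{-2(d-2)t})/(d-2)$,
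$$\operatorname{Var}F(X_t)\le v,\qquad\mathbb P(|F(X_t)-\mathbb EF(X_t)|\ge a)\le2e^{-a^2/(2v)}.$$
Apply this to $U_t$ and $R_t$, and note that $v\le\bar R_t^2/(d-2)$ and $|\mathbb ER_t-\bar R_t|\le\sqrt v$. ∎

**Lemma A.3.** *For $\mathcal N\ge d$ and $L_*=\min\{L,\mathcal N\}$, $\operatorname{Pdim}(\mathcal F(L,\mathcal N))\le C\mathcal NL_*\log\mathcal N$.*

*Proof.* Delete the hidden units with no nonzero incoming weight or bias. Unless the function is constant, at most $\mathcal N$ units remain, in at most $L_*$ layers. This leaves at most $\mathcal N^{C\mathcal N}$ sparse architectures. By Bartlett et al. (2019), each has pseudo-dimension at most $D=C\mathcal NL_*\log\mathcal N$. If their union shatters $n\ge D$ points, Sauer's lemma gives $2^n\le\mathcal N^{C\mathcal N}(en/D)^D$, and so $n\le CD$. ∎

The lower bounds use the following immediate consequence of the definition of pseudo-dimension.

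**Shattering principle.** Suppose there are more than $\operatorname{Pdim}(\mathcal G)$ points $y_i$ such that, for all signs $\sigma_i$, some $f\in\mathcal B^r$ has $\sigma_if(y_i)\ge\varepsilon$ for every $i$. Then $E(\mathcal G)\ge\varepsilon$.

## B Proof of Theorem 3.2

**Proposition B.1.** *There are absolute $C_0,d_0$ such that the following holds for $d\ge d_0$, $0<r\le2\log d$ and $d^{C_0}\le M\le\exp(2d^{3/2})$. Put*
$$\varepsilon=\varepsilon(M)=\frac{(\tau/(2\nu))^s}{\Gamma(1+s)}.$$
*Then $E_{1,M}\le\varepsilon e^{C(1+r)/\log d}$, and $E(\mathcal G)\ge\varepsilon e^{-C(1+r)/\log d}$ whenever $\operatorname{Pdim}(\mathcal G)\le M$.*

*Proof.* For $j=-2,\dots,2$, set
$$\gamma=\frac1{\log d},\qquad t_j=\frac{(1+j\gamma)\tau}{2\nu},\qquad a_j=e^{-\nu t_j},\qquad Y=d\max\{1,d^{-s}/\varepsilon\}.$$

**Step 1: The transition at $t_0$.** We claim that
$$MV(a_{-1})\le Y^{-20},\qquad\sup_{0<t\le t_{-2}}\mathbb P(U_t\le a_{-1})\le Y^{-20},\tag{4}$$
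$$MV(a_1)\ge Y^{20},\qquad\mathbb P(U_{t_2}>a_1)\le Y^{-20}.\tag{5}$$

Put $\zeta=m\gamma^2(1+\tau)^2$ and $\Psi(t)=-\frac\nu2\log(1-e^{-2\nu t})$, so that $\Psi(t_0)=\ell$. We have
$$-\Psi'(t)=\frac{\nu^2}{e^{2\nu t}-1},\qquad(\log\bar R_t)'=\frac\nu{2(e^{\nu t}-1)}.$$
Since $\gamma\tau\le1$, on $[t_{-2},t_2]$ these denominators are comparable to $e^\tau\tau/(1+\tau)$ and $e^{\tau/2}\tau/(1+\tau)$, respectively. By Lemma A.1(a),
$$\Psi(t_j)-\Psi(t_{j+1})\asymp m\gamma(1+\tau)\ge\zeta/2,\qquad\log\frac{\bar R_{t_{j+1}}}{\bar R_{t_j}}\asymp\gamma(1+\tau)e^{-\tau/2}\asymp\sqrt{\zeta/d}.$$
By (3), the first estimate gives $MV(a_{-1})\le e^{-c\zeta}$ and $MV(a_1)\ge e^{c\zeta}/(2d)$. The event $U_t\le a_j$ is the event $R_t\ge\bar R_{t_j}$, and $\bar R_t$ increases in $t$. So the second estimate and Lemma A.2(c) bound both probabilities by $Ce^{-c\zeta}$.

It remains to make $\zeta/\log Y$ larger than a given absolute constant. From $\Gamma(1+s)\le(1+s)^s$ and $s\le\log d$,
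$$\log Y\le\log d\cdot\left(1+\log\frac{4\log d}\tau\right).$$
If $\ell\le\sqrt d$, then $\tau\ge\frac13\log d$. Hence $\log Y\le4\log d$ and $\zeta\ge\ell/9\ge C_0(\log d)/9$, and a large $C_0$ suffices. If $\sqrt d<\ell\le2d^{3/2}$, then $\log Y\le C(\log d+\ell/d)\log d$ and $\zeta\ge m/\log^2d$. In this case the ratio tends to infinity uniformly. This proves (4) and (5).

**Step 2: Lower bound.** Let $G=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-t}p_t\,dt$ be the kernel of $A^{-s}$. By Lemma A.2(b),
$$\|G-1\|_1\le3d^{1/2-s}\le3Y\varepsilon.$$
Put $n=\lfloor M\rfloor+1$ and draw $y_1,\dots,y_{2n}$ independently from $\mu$. Define
$$S_i=\{x:|\langle x,y_i\rangle|>a_{-1}\},\qquad O_i=\bigcup_{j\ne i}S_j,\qquad b_i=\int_{O_i}|G(\langle x,y_i\rangle)-1|\,d\mu(x).$$
The set $O_i$ is independent of $y_i$, so (4) gives
$$\mathbb Eb_i\le8MV(a_{-1})\|G-1\|_1\le24Y^{-19}\varepsilon.$$
Fix a configuration in which the average of the $b_i$ satisfies this bound. At least $n$ indices then have $b_i\le48Y^{-19}\varepsilon$.

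Let $g_i=\operatorname{sign}\langle\cdot,y_i\rangle\,1_{S_i}$. Given signs $\sigma_i$, put $g=\sum_i\sigma_ig_i1_{O_i^c}$ and $f=A^{-s}g$. The summands have disjoint supports, so $f\in\mathcal B^r$. Both $g$ and $g_i$ are odd and thus have mean zero, and $\sigma_ig=g_i$ outside $O_i$. Therefore
$$\sigma_if(y_i)\ge\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t}\big[\mathbb P(U_t>a_{-1})-\mathbb P(U_t<-a_{-1})\big]dt-2b_i.$$
The bracket is nonnegative by Lemma A.2(a). By (4), it is at least $1-2Y^{-20}$ for $t\le t_{-2}$. At the $n$ selected points, then,
$$\sigma_if(y_i)\ge\varepsilon\big[(1-2\gamma)^se^{-t_0}(1-2Y^{-20})-96Y^{-19}\big]\ge\varepsilon e^{-C(1+r)/\log d}.$$
Here we used $s\gamma\le1$, $t_0\le(\log d)/d$ and $Y\ge d$. The shattering principle gives the lower bound.

**Step 3: Upper bound.** Take $f$ as in (1), and set
$$h=\frac1{\Gamma(s)}\int_{t_2}^\infty t^{s-1}e^{-t}\Big(P_{t-t_2}g-\int g\,d\mu\Big)dt .$$
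For a suitable constant $c_f$, splitting (1) at $t_2$ and using Lemma A.2(b) gives
$$\|f-c_f-P_{t_2}h\|_\infty\le(1+2\gamma)^s\varepsilon,\qquad\|h\|_\infty\le3e^{\nu t_2}d^{1/2-s}\le9Y\varepsilon.\tag{6}$$

Let $H=1/V(a_1)\le MY^{-20}$ and $K=\min\{p_{t_2},H\}$. Since $p_{t_2}$ is nondecreasing and has integral one, $p_{t_2}\le H$ on $[-1,a_1]$. By (5), $\|p_{t_2}-K\|_1\le Y^{-20}$.

Interpolate $K$ linearly at knots between which $1+K$ increases by a factor at most $1+Y^{-2}$. This needs at most $1+2Y^2\log(1+H)\le Y^4$ pieces. The interpolant $\widetilde K$ satisfies $|\widetilde K-K|\le Y^{-2}(1+K)$, and hence
$$0\le\widetilde K\le H,\qquad\|p_{t_2}-\widetilde K\|_1\le3Y^{-2},\qquad\|\widetilde K\|_2^2\le2H.$$
By Lemmas A.1(a) and A.2(a), its Lipschitz constant is at most $\Lambda_0=\exp(Cd^{3/2})$.

Draw $n'=\lceil HY^8\rceil$ independent uniform points $z_i$, and put
$$\phi(x)=\frac1{n'}\sum_ih(z_i)\widetilde K(\langle x,z_i\rangle).$$
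For fixed $x$, Bernstein's inequality gives
$$\mathbb P\big(|\phi(x)-\mathbb E\phi(x)|>Y^{-2}\|h\|_\infty\big)\le2e^{-Y^4/6}.$$
The sphere has a net of mesh $Y^{-2}/\Lambda_0$ with at most $(3Y^2\Lambda_0)^d\le e^{Y^3}$ points. By a union bound and the Lipschitz estimate, some realization satisfies
$$\|\phi-P_{t_2}h\|_\infty\le6Y^{-2}\|h\|_\infty\le54\varepsilon/d.$$
The function $c_f+\phi$ is a network with one hidden layer and at most $n'Y^4(d+2)+1\le M$ parameters. With (6), this proves the upper bound. ∎

*Proof of Theorem 3.2.* The upper bound is Proposition B.1 with $M=\mathcal N$. Replacing $\nu$ by $d$ in the denominator costs a factor $e^{O(r/d)}$.

For the lower bound, take $M=C\mathcal NL_*\log\mathcal N$ from Lemma A.3. Then $\log(M/\mathcal N)\le3\min\{\log\mathcal N,\sqrt d\}$. Treating $\ell\le d^{3/4}$ and $\ell>d^{3/4}$ separately shows that $m(1+\tau)\ge c\min\{\ell,\sqrt d\}\log d$ for all $\ell\ge\log d$. Integrating Lemma A.1(c) now gives $\tau(M)\ge e^{-C/\log d}\tau(\mathcal N)$, and Proposition B.1 applies. ∎

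## C Proof of Theorem 3.1

For an integer $b\ge1$, define the normalized Fejér kernel by
$$F_b(\cos\theta)=\left(\frac{\sin(b\theta/2)}{b\sin(\theta/2)}\right)^2.$$
It is a polynomial of degree $b-1$ with $F_b(1)=1$. For $u=\langle x,y\rangle$,
$$0\le F_b(u)\le\min\left\{1,\frac4{b^2|x-y|^2}\right\},\qquad1-F_b(u)\le b^2(1-u).\tag{7}$$
The last bound follows from Markov's inequality for polynomials.

### C.1 A Jackson inequality uniform in all parameters

**Proposition C.1.** *For an integer $k\ge1$, put $\Lambda=k(k+d)$ and $\chi=k\log(1+d/k)$. Then*
$$E(\Pi_{2k})\le C^{1+s}\left[\frac1\Lambda\left(1+\frac\chi{1+s}\right)\right]^s.$$

*Proof.* Let $\omega(t)=\sup_{\|g\|_\infty\le1}\operatorname{dist}_\infty(P_tg,\Pi_{2k})\le1$. Since $P_t$ preserves $\Pi_{2k}$, we have $\omega(t+t')\le\omega(t)\omega(t')$. Also $\omega(t)\le\|p_t-q\|_1$ for every univariate polynomial $q$ of degree at most $2k$.

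We claim that $\omega(t)\le e^{-ct\Lambda}$ for $t\ge C\chi/\Lambda$. Given the claim, (1) yields
$$E(\Pi_{2k})\le\frac{(C\chi/\Lambda)^s}{\Gamma(1+s)}+(c\Lambda)^{-s},$$
and Stirling's formula finishes the proof. To prove the claim, write $q_t=\sum_{j\le k}e^{-t\lambda_j}Z_j$.

**Case $k\le100d$.** For $j>k$ we have $N_j\le(e(1+d/k))^j$ and $\lambda_j\ge j\nu$. If $\nu t\ge\log(2e(1+d/k))$, then
$$\|p_t-q_t\|_2^2\le\sum_{j>k}2^{-j}e^{-tj\nu}\le e^{-tk\nu}.$$
This is the claim, because $\Lambda\asymp k\nu$ and $\log(2e(1+d/k))\asymp\log(1+d/k)$.

**Case $k>100d$.** We localize $q_t$ by the standard binomial amplification of a polynomial. Put $b=\lfloor k/(100d)\rfloor$, $t'=1/(100db^2)$ and
$$w=\sum_{i=d}^{2d}\binom{2d}iF_b^i(1-F_b)^{2d-i}.$$
Then $\deg w\le k$ and $0\le w\le1$. Union bounds give $w\le(4F_b)^d$ and $1-w\le(4(1-F_b))^d$.

By (2) and induction, $\mathbb E(1-U_t)^j\le(3dt)^j$ for $j\le d$. Hence (7) gives
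$$\|p_{t'}(1-w)\|_1\le(12b^2dt')^d=0.12^d.$$
By (7) and the cap bound, $\mu\{F_b>z\}\le(2/b)^\nu z^{-\nu/2}$. Integrating this gives $\int F_b^d\,d\mu\le2(2/b)^\nu$, so $\|w\|_2^2\le8^db^{-\nu}$.

Finally, $\lambda_j\ge kj$ for $j>k$, while $t'k\ge1/b$ and $t'k^2\ge100d$. Thus
$$\|p_{t'}-q_{t'}\|_2^2\le e^{-100d}\sum_jN_je^{-j/b}\le e^{-100d}2^db^\nu.$$
By the Cauchy–Schwarz inequality,
$$\omega(t')\le\|p_{t'}-wq_{t'}\|_1\le0.12^d+4^de^{-50d}\le e^{-d}.$$
Submultiplicativity gives $\omega(t)\le e^{-dt/(2t')}$ for $t\ge t'$. This is the claim, since $\chi\asymp d$ and $d/t'\asymp\Lambda$. ∎

### C.2 Construction of the network: proof of (I)

**1. Choice of degree.** We find $k$ such that
$$D:=\dim\Pi_{2k}\le dM,\qquad\chi\le Cm,\qquad1/\Lambda\le C\tau/(dm).$$
Proposition C.1 then gives $E(\Pi_{2k})\le C^{1+r}\Phi(M)^s$.

If $\ell\ge3d$, take $k=\nu\lfloor M^{1/\nu}/9\rfloor$. Then $D\le2(3ek/\nu)^\nu\le2M$, $\chi\le d=m$, and $\Lambda\ge cd^2M^{2/\nu}\ge cd^2/\tau$.

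If $\ell<3d$, take $k=\lceil\theta\ell/\log(2+d/\ell)\rceil$ with a small absolute $\theta$. The bound on $1/\Lambda$ follows from Lemma A.1(b). If $k=1$, then $D\le d^2$ and $\chi\le2\ell$. If $k\ge2$, then
$$2k\log(e(1+d/k))\le C\theta\log(1/\theta)\,\ell\le\ell,$$
so $D\le2M$ and $\chi\le\ell$.

**2. Ridge representation.** Let $q\in\Pi_{2k}$ be a best approximation to $f\in\mathcal B^r$. By (1), $\|f\|_\infty\le1$, so $\|q\|_\infty\le2$. The reproducing kernel $\sum_{j\le2k}Z_j$ is bounded by $D$. Its coefficients in the Chebyshev polynomials $T_j$ are therefore bounded by $2D$.

Since $2k+1\le D$, it follows that $q/(4D^2)$ lies in the convex hull of the compact set $\{\pm T_j(\langle\cdot,y\rangle):j\le2k,\ |y|=1\}$. By Carathéodory's theorem,
$$q=\sum_{i=1}^{D+1}c_iT_{j_i}(\langle\cdot,y_i\rangle),\qquad\sum_i|c_i|\le4D^2.$$

**3. Implementation.** Multiplication on $[-1,1]^2$ can be computed within $\xi\le\frac12$ by a network of constant width and depth $C\log(1/\xi)$ (Yarotsky, 2017; Suh et al., 2023, Lemma D.2.2).

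Use the identities $T_{2j}=2T_j^2-1$ and $T_{2j+1}=2T_jT_{j+1}-u$. They take the pair $(T_j,T_{j+1})$ to $(T_{2j},T_{2j+1})$ or to $(T_{2j+1},T_{2j+2})$. Starting from $(1,u)$, we reach any $T_j$ with $j\le2k$ in $\lfloor\log_2(2k)\rfloor+1$ steps. Carry $u$ along and clip to $[-1,1]$ after each step. One step turns an error $e$ into at most $4e+2\xi$, so the final error is at most $4D^2\xi$.

Running the $D+1$ ridge functions in parallel approximates $q$ within $16D^4\xi\le16M^8\xi$. Choose $\xi=\min\{1,\Phi(M)^s\}/(16M^8)$. Since $\Phi(M)\ge M^{-3}$, we have $\log(1/\xi)\le C(1+r)\ell$. The depth is at most $C(1+r)\ell^2$, and the number of parameters is at most
$$CD\big(d+(1+r)\ell^2\big)\le Cd^2(1+r)M\ell^2.$$
This proves (I). ∎

### C.3 The lower bound: proof of (II)

Put $J=\lceil s\rceil$.

**Lemma C.2.** *If $f\in C^{2J}$ and $\|A^jf\|_\infty\le B\Theta^j$ for $0\le j\le J$, then $\|A^sf\|_\infty\le4B\Theta^s$.*

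*Proof.* We may assume $\theta=s-\lfloor s\rfloor>0$. With $\psi=A^{\lfloor s\rfloor}f$,
$$A^\theta\psi=\frac\theta{\Gamma(1-\theta)}\int_0^\infty(\psi-e^{-tA}\psi)\,t^{-1-\theta}dt.$$
Bound the difference by $t\|A\psi\|_\infty$ for $t\le1/\Theta$, and by $2\|\psi\|_\infty$ otherwise. ∎

**Lemma C.3.** *For $k\ge1$, $f\in\Pi_k$ and integers $j\ge0$, $\|A^jf\|_\infty\le2^d(3k(k+d))^j\|f\|_\infty$.*

*Proof.* Let $\|f\|_\infty=1$ and $\Lambda=k(k+d)$. Averaging $f$ over the rotations fixing $x$ gives a polynomial $q(u)$ of degree at most $k$, with $|q|\le1$ and $A^jf(x)=(A^jq)(1)$. Write
$$q=\sum_{i\le k}b_ie_i,\qquad e_i=\frac{(1-u)^i}{i!\prod_{l=1}^i(2l+d-3)}.$$
V. Markov's inequality, $|q^{(i)}(1)|\le k^{2i}/(2i-1)!!$, gives $|b_i|\le k^{2i}\binom{i+d}i\le2^d(2\Lambda)^i$. By (2), $Ae_i=(1+\lambda_i)e_i-e_{i-1}$, where $e_{-1}=0$. Hence $|(A^je_i)(1)|\le\binom ji\Lambda^{j-i}$. Sum over $i$. ∎

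By Lemma C.2 and the shattering principle, it suffices to find more than $M$ points $y_i$ and a profile $\varphi$ such that every $f=\sum_i\sigma_i\varphi(\langle\cdot,y_i\rangle)$ satisfies
$$\sigma_if(y_i)\ge\tfrac12,\qquad\|A^jf\|_\infty\le C^{1+r}\big(C/\Phi(M)\big)^j\quad(0\le j\le J).\tag{8}$$
Fix a sufficiently small absolute $c_0>0$.

**Case 1: $\ell\ge c_0d$.** Let $\delta=\frac12M^{-1/\nu}$, and let $\{y_i\}$ be a maximal $\delta$-separated set. It has at least $\delta^{-\nu}>M$ points. By Lemma A.1(b), $1/\Phi(M)\asymp d\min\{1+r,d\}/\delta^2$.

*(a) $r\le d$.* Put $h=\delta^2/8$, $z=(u-1+h)/h$ and $\varphi=z_+^{3J}\in C^{2J}$. The summands of $f$ are nonzero on disjoint caps, and $\varphi(1)=1$. We have
$$Az^i=z^i-\frac{i(i-1)}h(1-z)(2-h+hz)z^{i-2}+\frac{\nu i}h(1-h+hz)z^{i-1}.$$
Thus $A$ does not raise the degree. Since $J\le d$, on polynomials of degree at most $3J$ it multiplies the sum of the absolute coefficients by at most $CdJ/h$. As $0\le z\le1$ on the support, (8) follows.

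*(b) $r>d$.* Put $b=\lceil32/\delta\rceil$ and $\varphi=F_b^d$. For any $x$, at most one $y_i$ has $|x-y_i|<\delta/2$. By volume comparison in $\mathbb R^d$, for each $l\ge0$ at most $(3\cdot2^l)^d$ points have $2^{l-1}\delta\le|x-y_i|<2^l\delta$. For these points, (7) gives $F_b\le4^{-l}/64$. Their total contribution is at most $\sum_l(3\cdot2^{-l}/64)^d\le\frac12$.

Therefore $\sigma_if(y_i)\ge\frac12$ and $\|f\|_\infty\le\frac32$. Lemma C.3 with $k=db$ gives (8), because $2^d\le2^r$.

**Case 2: $\ell<c_0d$.** Since $\log d\le\ell$, taking $c_0$ small makes $d$ as large as we need.

*(a) $r\le2\log d$.* Here we apply Proposition B.1 directly, with $M'=\max\{M,d^{C_0}\}$. Lemma A.1(c) gives $\tau(M')\asymp\tau$. Also $\Gamma(1+s)\le(1+s)^s$ and $1+s\le2\min\{1+r,m\}$. This proves (II).

For the other two subcases, put
$$\theta=3\sqrt{\ell/\nu},\qquad a=\sqrt{2\theta},\qquad\beta=\log(1/a).$$
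For small $c_0$ we have $\theta<a$, $a^{-2}\le d/\ell$, $1\le\beta\le\tau\le\ell$ and $\beta\asymp\tau$. By (3), two independent uniform points have $|\langle y,y'\rangle|>\theta$ with probability at most $M^{-9/2}$. So there are $\lfloor M\rfloor+1$ points with $|\langle y_i,y_j\rangle|\le\theta$ for $i\ne j$.

*(b) $2\log d<r\le\ell$.* Let $\varphi=0$ for $u\le a$. For $u>a$, let $\varphi=(v/\beta)^{3J}$, where $v=\log(u/a)\in(0,\beta]$. Then $\varphi\in C^{2J}$ and $\sigma_if(y_i)=1$.

Suppose $Q$ of the points satisfy $\langle x,y_i\rangle\ge a$. Taking the squared norm of their sum gives $Q^2a^2\le Q+Q^2\theta$. Hence $Q\le1/\theta\le\sqrt d\le e^r$, and it suffices to prove $\|A^j\varphi\|_\infty\le(CdJ/\beta)^j$ for $j\le J$.

In the variable $v$,
$$A=1-a^{-2}e^{-2v}(\partial_v^2-\partial_v)+\partial_v^2+(d-2)\partial_v.$$
For $i\le3J$ and $l\le J$, put $e_{i,l}=(v/\beta)^ie^{-2lv}$ and $\kappa_l=3J/\beta+2l\le5J$. The absolute coefficients in $\partial_ve_{i,l}=(i/\beta)e_{i-1,l}-2le_{i,l}$ sum to at most $\kappa_l$. Since $J\le\ell$, we have $a^{-2}J\le d$, so those of $Ae_{i,l}$ sum to at most $Cd\kappa_l$.

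One application of $A$ lowers $i$ by at most two and raises $l$ by zero or one. Thus $A^j\varphi$ is a combination of the $e_{i,l}$ with $i\ge3J-2j\ge j$ and $l\le j$. For each $l$, the absolute coefficients sum to at most $(Cd\kappa_l)^j$. On $[0,\beta]$,
$$\kappa_l^je_{i,l}\le\Big(\frac{\kappa_lv}\beta\Big)^je^{-2lv}\le\Big(\frac{3J}\beta\Big)^j\Big(1+\frac{2lv}{3J}\Big)^je^{-2lv}\le\Big(\frac{3J}\beta\Big)^j.$$
Summing over the $j+1\le2^j$ values of $l$ proves (8).

*(c) $r>\max\{\ell,2\log d\}$.* Take $\varphi=u^k$ with $k=\lceil\log(2M)/\beta\rceil\le C\ell/\beta$. Then $M\theta^k\le\frac12$, so $\sigma_if(y_i)\ge\frac12$. From $Au^i=(1+\lambda_i)u^i-i(i-1)u^{i-2}$ we get
$$\|A^jf\|_\infty\le2M\big(2k(k+d)\big)^j\le2e^r(Cd\ell/\tau)^j,$$
which is (8). This proves (II). ∎

### C.4 Proof of (III)

Let $C_1$ be a constant for which (I) and Lemma A.3 hold. Apply (I) with
$$M_-=\frac{\mathcal N}{C_1d^2(1+r)\log^2\mathcal N},$$
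and (II) with $M_+=C_1\mathcal NL_*\log\mathcal N$. If the constant in the hypotheses of (III) is large enough, then $M_-\ge\sqrt{\mathcal N}\ge d$ and $C_1(1+r)\log^2\mathcal N\le L_*$. Consequently
$$\log(M_+/M_-)\le C\log(dL_*)\le C\min\{d,\log M_-\}.$$
Lemma A.1(c) gives $\Phi(M_-)\asymp\Phi(\mathcal N)\asymp\Phi(M_+)$. ∎

## D Proof of Corollary 3.3

Put $t_*=(\log d)/(2\nu)$ and $\varepsilon_*=t_*^s/\Gamma(1+s)$. We first show that
$$E_0\ge\varepsilon_*e^{-C(1+r)/\log d}\ \text{ if }r\le2\log d,\qquad E_0\le\varepsilon_*\Big(1+\frac{3r}{\eta\log d}\Big)\ \text{ if }r\le(1-\eta)\log d.\tag{9}$$

The function $f_*=A^{-s}\operatorname{sign}\langle\cdot,y\rangle$ is odd, so
$$E_0\ge f_*(y)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t}\big(1-2\mathbb P(U_t<0)\big)dt.$$
The integrand is nonnegative by Lemma A.2(a). For $t\le t'=t_*-2/\nu$, Chebyshev's inequality and Lemma A.2(c) give
$$2\mathbb P(U_t<0)\le\frac{2e^{2\nu t}}{d-2}\le\frac12e^{-2\nu(t'-t)}.$$
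Let $\xi\le1$ be the mean of $e^{-2\nu(t'-t)}$ under the density $st^{s-1}/t'^s$ on $[0,t']$. Splitting at $t'/2$ gives $\xi\le e^{-\nu t'}+s/(\nu t')\le C(1+r)/\log d$. Since
$$E_0\ge\varepsilon_*e^{-t_*}(1-4/\log d)^s(1-\xi/2),$$
the first bound in (9) follows.

For the second bound, replace $P_tg$ in (1) by zero for $t\le t_*$, and by $\int g\,d\mu$ for $t>t_*$. By Lemma A.2(b),
$$E_0\le\varepsilon_*+\frac3{\Gamma(s)}\int_{t_*}^\infty t^{s-1}e^{-\nu(t-t_*)}dt.$$
Now use $t^{s-1}\le t_*^{s-1}e^{s(t-t_*)/t_*}$ and $s/t_*\le(1-\eta)\nu$.

**(I)** Lemma A.3 gives $\operatorname{Pdim}(\mathcal F(L,\mathcal N))\le\mathcal N^3$ at every depth. For $M\in\{\mathcal N,\mathcal N^3\}$ we have $\tau(M)=\log(d/\log\mathcal N)+O(1)$, and $\log(d/\log\mathcal N)\ge\eta\log d$. Hence
$$\frac{\varepsilon(M)}{\varepsilon_*}=\Big(1-\frac{\log\log\mathcal N}{\log d}\Big)^se^{O_\eta(r/\log d)}.$$
Proposition B.1 and (9) give (I). The upper estimate on $\mathcal R$ uses only the first bound in (9), so it holds for all $r\le2\log d$.

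**(II)** Let $f_1$ be the orthogonal projection of $f\in\mathcal B^r$ onto $\Pi_1$. It is affine, so one hidden unit and $d+3$ parameters compute it on the sphere. By (1), Lemma A.2(b) and $\min\{z,z^2\}\le z^{1+\eta}$, for every $r>0$,
$$\|f-f_1\|_\infty\le6\,d^{(1+\eta)/2}(d+\eta\nu)^{-s}.\tag{10}$$
If $r\ge(1+\eta)\log d$, this is at most $Cd^{-\eta^2/6}d^{1/2-s}$, because $(1+\eta)\log(1+\eta)-\eta\ge\eta^2/3$.

For $f_*$, the projection at $y$ equals $d^{1-s}\|u\|_1\ge cd^{1/2-s}$. Thus $E_0\ge(c-Cd^{-\eta^2/6})d^{1/2-s}$, and (II) follows.

**(III)** For $r\le2\log d$, the upper estimate in (I) gives
$$\mathcal R\le C\exp\Big(-\frac{r\log\log d}{2\log d}\Big).$$
For $r>2\log d$, (II) with $\eta=1$ gives $\mathcal R\le Cd^{-1/6}$. This proves sufficiency. Along any subsequence on which $r\log\log d/\log d$ is bounded, (I) with $\eta=\frac12$ keeps $\mathcal R$ bounded away from zero. ∎
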